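# When Does a Random Forest Inherit the Consistency of Its Trees?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise consistency of honest trees and random forests is studied for arbitrary covariate distributions and regression functions. It is shown that consistency of every tree does not imply consistency of the forest once the number of trees grows. For centered splitting in dimension at least two, the exact moment condition is $\mathbb E|Y|\log^+|Y|<\infty$. Below it, every tree can be strongly consistent while the forest is unbounded in probability at almost every point. For uniform splitting, both the tree and the infinite forest are proved to be strongly consistent almost everywhere under $\mathbb E|Y|<\infty$ alone. Finally, a centered forest of depth $s$ is shown to be weakly consistent for all integrable responses exactly when its depth is randomized over a range of order at least $\sqrt s$.

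## 1 Introduction

Random forests [7] predict by averaging randomized decision trees, and a common way to analyse a forest is to analyse one tree. For integrated risk, convexity passes consistency from the tree to the average; see [4] for classification and [14] for regression. Much of the theory concerns two non-adaptive schemes, centered and uniform splitting [2, 10, 14].

Pointwise results are more recent. Bladt and Lemvig [6] prove strong consistency of individual honest trees under continuity assumptions, a bounded density and at least four moments. They deduce consistency of forests with a fixed number of trees, and ask about strong consistency under uniform splitting. Almost sure rates for single centered and uniform trees were then obtained in [3], for Lipschitz regression functions and sub-Gaussian noise. Centered forests with Hölder regression functions are treated in [12].

For classical smoothers there is a distribution-free theory. Devroye [9] showed that kernel and nearest neighbour estimates converge in mean at almost every point whenever $\mathbb E|Y|<\infty$. Almost sure versions are studied in [11] for kernels, in [1] for modified partitioning and other estimates, and in [15] for nearest neighbours. Olshen [13] showed that a tree with non-nested partitions can fail to converge almost surely.

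In this paper we ask whether the passage from trees to forests in [6] remains valid when the number of trees grows and no regularity is imposed. To our knowledge the question has not been considered. We show that (i) the passage is valid for every nested honest scheme under an $L\log L$ moment; (ii) this condition is sharp for centered splitting; (iii) a first moment suffices for uniform splitting, even for almost sure convergence; and (iv) centered forests can be repaired by randomizing the depth, and we determine by how much. In contrast to [3, 6], our conclusions hold at almost every point rather than at every point, as is unavoidable without continuity.

The role of $L\log L$ in averaging a convergent martingale is classical [5, 8]. The new point in (ii) is that the worst case occurs for a prescribed forest. The construction uses the standard parity method of secret sharing. The maximal inequality behind (iii) and (iv) is a Calderón–Zygmund argument in the spirit of Zó [16].

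Section 2 gives the assumptions and an auxiliary result for one tree. Section 3 contains the main results, Theorems 3.1, 3.3, 3.4 and 3.7. The proofs are in Section 4 and use two lemmas from Appendix A. Section 5 discusses what remains open.

## 2 Consistency for a single tree

### 2.1 Assumptions

**Assumption 1 (Data).** The pairs $(X_i,Y_i)$ are iid copies of $(X,Y)$, where $X\in(0,1)^d$ and $\mathbb E|Y|<\infty$.

The law $\mu$ of $X$ is arbitrary. We write $m(x)=\mathbb E[Y\mid X=x]$ and let $\lambda$ denote Lebesgue measure.

**Assumption 2 (Honest nested splitting).** A parameter $\theta$, independent of the data, determines partitions $\mathcal P_0=\{(0,1]^d\},\mathcal P_1,\dots$ into half-open rectangles. Each is obtained by cutting every cell of the previous one into at most two. For $\mu$-almost every $x$, the diameter of the leaf $L_s(x,\theta)\in\mathcal P_s$ containing $x$ tends to zero almost surely.

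Both assumptions are in force throughout. The data play the role of the prediction sample of [6], and $\theta$ may contain an independent sample used for placing splits.

For a variable $Z$ observed with $X$, put $\langle Z\rangle_L=\mathbb E[Z\mid X\in L]$. Let $\langle Z\rangle_{n,L}$ be the mean of those $Z_i$, $i\le n$, with $X_i\in L$. Means over null or empty sets are zero. For a fixed $q>1$, the tree predictor is
$$T_n(x,\theta)=\langle Y\rangle_{n,L_{s_n}(x,\theta)},\qquad s_n=\lceil\log_q n\rceil .$$
Up to rounding, the depths proposed in [6] correspond to $q>2$ for centered splitting and $q>e$ for uniform splitting.

An estimator is *strongly (weakly) consistent a.e.* if, for $\mu$-almost every $x$, it converges to $m(x)$ almost surely (in probability).

### 2.2 Strong consistency

The following result guarantees that the trees in our counterexample are consistent.

**Proposition 2.1 (Strong consistency of a tree).** *If $q>2$ and $\mathbb E|Y|\log\log(e^e+|Y|)<\infty$, then $T_n$ is strongly consistent a.e.*

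## 3 Consistency for random forests

### 3.1 General splitting criteria

For iid copies $\theta_b$ of $\theta$, define
$$\mathrm{RF}_n(x,B)=\frac1B\sum_{b=1}^BT_n(x,\theta_b),\qquad \mathrm{RF}_n(x,\infty)=\mathbb E_\theta T_n(x,\theta).$$
The population version of the infinite forest is $A_sZ(x)=\mathbb E_\theta\langle Z\rangle_{L_s(x,\theta)}$. Below, $(B_n)$ is a sequence in $\mathbb N\cup\{\infty\}$.

**Theorem 3.1 (Inheritance under an $L\log L$ moment).** *If $q>2$ and $\mathbb E|Y|\log^+|Y|<\infty$, then $\mathrm{RF}_n(\cdot,B_n)$ is strongly consistent a.e. for every sequence $(B_n)$.*

### 3.2 Centered splitting

Here each node independently selects coordinate $i$ with probability $p_i>0$ and is cut at the midpoint of that side. The leaf $L_s(x,\theta)$ fixes the first $\kappa_i(s)$ binary digits of each $x^i$. Its *shape* $\kappa(s)$ is multinomial with parameters $s$ and $p$, for every $x$.

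The next lemma gives a response of mean one whose forest average is large, at some depth, at nearly every point.

**Lemma 3.2 (A large forest average).** *Let $d\ge2$. There is $c>0$, depending only on $p$, such that the following holds for every integer $J\ge1$ and all sufficiently large integers $\sigma$. Put*
$$H=J2^J+1,\qquad \Delta=\Big\lfloor\frac{2^{-J}\sqrt\sigma}{7dJ}\Big\rfloor,\qquad t_j=\sigma-4d\Delta(J-j),\quad 1\le j\le J.$$
*There are a law $\mu$ with uniform marginals and a variable $V\in\{0,H\}$ with $\mathbb EV=1$ such that:*

1. *$V$ is a function of the digits of the coordinates $X^i$ at positions within $5\sqrt\sigma$ of $p_i\sigma$. All other digits are iid fair bits, independent of these.*
2. *For every $x$ outside a set of $\mu$-measure $1/H$, there is $j\le J$ with $A_sV(x)\ge cJ$ for all $s\in[t_j-\Delta,t_j]$.*

**Theorem 3.3 (An inconsistent forest of consistent trees).** *Consider centered splitting with $d\ge2$ and $q>2$. Let $B_n\to\infty$, and let $\Phi\ge0$ be non-decreasing with $\Phi(t)=o(t\log t)$. There is a distribution, with uniform covariate marginals, $Y=m(X)\ge0$ and $\mathbb E\Phi(Y)<\infty$, for which:*

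1. *every tree, and hence every forest of fixed finite size, is strongly consistent a.e.;*
2. *for $\mu$-almost every $x$, there is a deterministic subsequence along which $\mathrm{RF}_n(x,B_n)\to\infty$ almost surely.*

Thus Theorem 3.1 is sharp, however slowly the number of trees grows. The construction exploits the fact that all shapes at depth $s$ lie on the hyperplane $\sum_i\kappa_i=s$. This suggests randomizing the depth.

**Theorem 3.4 (Sharp amount of depth randomization).** *Consider centered splitting with $d\ge2$ and $q>2$. Let $0\le h_s\le s/2$ be non-decreasing integers, and give each tree an independent depth, uniform on $\{s_n-h_{s_n},\dots,s_n\}$. The infinite forest is weakly consistent a.e. for every distribution satisfying Assumption 1 if and only if*
$$\liminf_{s\to\infty}h_s/\sqrt s>0.$$

### 3.3 Uniform splitting

Here each node independently selects a uniform coordinate and a uniform threshold on that side. We describe a rectangle $L=\prod_i(a_i,b_i]$ containing $y$ by
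$$\tau_i=-2d\log(b_i-a_i),\qquad u_i=\frac{y^i-a_i}{b_i-a_i},$$
and measure its deviation from a typical leaf of depth $s$ by
$$D_s=D_s(L,y)=\max_i|\tau_i-s|+2d\max_i\log\frac1{\min(u_i,1-u_i)}.$$
All side lengths of $L$, and all distances from $y$ to its faces, lie in
$$\big[e^{-(s+D_s)/(2d)},\ e^{-(s-D_s)/(2d)}\big].\tag{1}$$
Call $L$ *inner* if $0<a_i<b_i<1$ for all $i$. Fix $\eta\in(0,1/4)$ and put $K=[\eta,1-\eta]^d$. Constants may depend on $\eta$.

**Lemma 3.5 (Distribution of a uniform leaf).** *For $y\in K$ and $s\geq1$, the leaf $L_s(y,\theta)$ is inner except with probability $Ce^{-cs}$. Restricted to this event, the law of $(\tau,u)$ has a density on $\mathbb R^d\times(0,1)^d$ bounded by*
$$Cs^{-d/2}\exp\Big(-\frac c{\sqrt s}\sum_i|\tau_i-s|\Big).\tag{2}$$

Consequently, the expected counting measure of the inner leaves of depth $s$ has a density $\pi_s(L)$ with respect to Lebesgue measure $dL$ on the endpoints. Its restriction to $\{L\ni y\}$ is the law in Lemma 3.5. The next lemma says that about $\sqrt s$ consecutive depths together cost no more than a single one.

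**Lemma 3.6 (Supremum over depths).** *For $y\in K$, $t\ge0$ and $A\ge1$,*
$$\int_{L\ni y}\sup_{s\ge1}\Big[\pi_s(L)\,\mathbf 1\{|s-t|\le A(D_s+\sqrt s)\}\Big]\,dL\le CA^2 .$$

**Theorem 3.7 (Universal strong consistency under uniform splitting).** *Consider uniform splitting with $d\geq1$ and $q>\sqrt e$. For every distribution satisfying Assumption 1, both $T_n$ and $\mathrm{RF}_n(\cdot,\infty)$ are strongly consistent a.e. Moreover, for every sequence $(B_n)$,*
$$\mathbb E|\mathrm{RF}_n(x,B_n)-m(x)|\to0\quad\text{for $\mu$-almost every }x.$$

**Remark 3.8.** The constant $\sqrt e$ is optimal. For uniform $X$, the proof of Lemma 3.5 shows that $-2\log\lambda(L_s(X,\theta))$ has the Gamma$(s)$ law. If $q\le\sqrt e$, the leaf is therefore empty with probability bounded away from zero, and consistency fails for $Y\equiv1$.

## 4 Proofs

### 4.1 Proofs for Section 2

We begin with notation used in all the positive results. By linearity, assume $Y\ge0$. By Fubini's theorem, we may let $x$ be random with law $\mu$, independent of everything else. Write
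$$I_s=\{n:s_n=s\},\qquad L_s=L_s(x,\theta),\qquad k_s(L)=q^s\mu(L),\qquad k_s=k_s(L_s).$$
Summing over leaves gives two basic relations. If $g_L=g_L(X,Y)\ge0$ may depend on the leaf and on $\theta$, then
$$\mathbb E\langle g_{L_s}\rangle_{L_s}=\mathbb E\,g_{L_s(X,\theta)}(X,Y).\tag{3}$$
Also,
$$\mathbb E[1/\mu(L_s)]\le2^s.\tag{4}$$

Call a sequence $\Xi_n$ *negligible* if $\sum_s\mathbb E\max_{n\in I_s}|\Xi_n|<\infty$. Then both $\Xi_n$ and $\mathbb E_\theta\Xi_n$ tend to zero almost surely.

Call a response in $L$ *small* at depth $s$ if $Y\le s^{-4}k_s(L)$, and *large* otherwise. Split $T_n=T_n'+T_n''$ accordingly. Lemma A.1(b) gives
$$\mathbb E\max_{n\in I_s}\big|T_n'-\langle Y\mathbf 1_{\rm small}\rangle_{L_s}\big|^2\le Cs^{-4}\,\mathbb EY,\tag{5}$$
so this difference is negligible.

Since the leaves shrink, martingale convergence gives $\langle Z\rangle_{L_s}\to\mathbb E[Z\mid X=x]$ for integrable $Z$. Apply this to $Y$ and to $Y\mathbf 1\{Y>M\}$, and let $M\to\infty$. If $k_s/s^4\to\infty$ almost surely, we obtain
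$$\langle Y\mathbf 1_{\rm large}\rangle_{L_s}\to0\quad\text{and}\quad T_n'\to m(x)\quad\text{almost surely.}\tag{6}$$
For $q>2$, the hypothesis follows from (4) and the Borel–Cantelli lemma.

*Proof of Proposition 2.1.* We must show $T_n''\to0$. Put $M_s=\max_{t\le s}2^t\mu(L_t)\ge1$. A cell of depth $t$ has at most $2^{s-t}$ descendants of depth $s$, so a union bound over $t<s$ gives
$$\mathbb P\big(2^s\mu(L_s)<s^{-3}M_s\big)\le s^{-2}.$$
By Markov's inequality, the probability that some $i\le q^s$ has $X_i\in L_s$ and $Y_i>s^4k_s$ is at most $s^{-4}\mathbb EY$. Almost surely, neither event occurs for large $s$. Every large response in $L_s$ then satisfies
$$|\log Y-\phi_s|\le7\log s,\qquad \phi_s=s\log(q/2)+\log M_s.\tag{7}$$

Along any path, $\phi_0=0$ and $\phi_s$ increases by at least $\log(q/2)$ per step. Hence (7) forces $s\le C\log(e+Y)$, and it holds for at most $C\log\log(e^e+Y)$ depths. By (3) and Lemma A.1(a), the contribution of responses satisfying (7) is negligible. ∎

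### 4.2 Proofs for Section 3

*Proof of Theorem 3.1.* Choose $\rho>1$ with $\rho^2<q/2$. For $n\in I_s$,
$$T_n''\le\langle Y\mathbf 1\{Y>\rho^s\}\rangle_{n,L_s}+\rho^s\mathbf 1\{k_s<s^4\rho^s\}.$$
The first term is negligible by Lemma A.1(a) and the moment assumption. The second is negligible by (4). Hence $T_n\to m(x)$ almost surely.

By (5), $\sup_nT_n$ exceeds $\sup_s\langle Y\rangle_{L_s}$ by at most an integrable variable. The latter supremum is integrable by Doob's $L\log L$ inequality. Thus $Z_N(\theta)=\sup_{n\ge N}|T_n-m(x)|$ is integrable and decreases to zero.

Condition on $x$ and the data. By the strong law, $B\mapsto B^{-1}\sum_{b\le B}Z_N(\theta_b)$ extends continuously to the compact space $\mathbb N\cup\{\infty\}$, with value $\mathbb E_\theta Z_N$ at infinity. These functions decrease pointwise to zero, so by Dini's theorem they converge uniformly. ∎

*Proof of Lemma 3.2.* Let $Z$ be a hidden label with
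$$\mathbb P(Z=*)=\frac1H,\qquad \mathbb P(Z=(j,a))=\frac{2^{J-j}}H\quad(1\le j\le J,\ 1\le a\le2^j),$$
and put $V=H\mathbf 1\{Z=*\}$. We encode $Z$ in the digits of $X$ so that suitable leaves rule out nearly all labels except $*$ and the true one.

*Target shapes.* Write $|\kappa|=\sum_i\kappa_i$. Divide $[p_1\sigma-\sqrt\sigma,p_1\sigma+\sqrt\sigma]$ into $2^j$ equal intervals $E_{j,a}$, and set
$$\mathcal T_{j,a}=\{\kappa:\ t_j-\Delta\le|\kappa|\le t_j,\ \ \kappa_1\in E_{j,a},\ \ \|\kappa-\sigma p\|_\infty\le3\sqrt\sigma\}.$$
All the depths involved lie in $[\sigma-4dJ\Delta,\sigma]\subset[\sigma-\sqrt\sigma,\sigma]$.

Uniformly in this range, $(\kappa(s)-\sigma p)/\sqrt\sigma$ is asymptotically Gaussian, non-degenerate on a hyperplane with coordinate sum in $[-1,0]$. The first coordinate of the limit has a density bounded below on $[-1,1]$. Given any such value, the other coordinates lie in $(-3,3)$ with probability bounded below. Hence, with $c'$ depending only on $p$ and for large $\sigma$,
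$$\mathbb P(\kappa(s)\in\mathcal T_{j,a})\ge c'2^{-j},\qquad t_j-\Delta\le s\le t_j.\tag{8}$$

*Encoding.* A *test* is a pair $(z,w)$, where $z\ne*$ is a label, $w\in\Delta\mathbb Z^d$ satisfies $\|w-\sigma p\|_\infty\le4\sqrt\sigma$, and no $\kappa\in\mathcal T_z$ satisfies $\kappa\ge w$ coordinatewise. The number of tests is bounded in terms of $J$ and $d$. For large $\sigma$ we can therefore give them distinct numbers $r\in\{0,\dots,\Delta-1\}$.

Test number $r$ occupies digit $w_i+r$ of $X^i$, for each $i$. Different tests occupy different digits. Given $Z$, choose the $d$ digits of each test uniformly subject to their sum being $\mathbf 1\{Z=z\}$ modulo 2, independently over tests. All remaining digits are independent fair bits.

Since $d\ge2$, each coordinate of $X$ is uniform. Every $z\neq *$ has a test, for instance one with $w_1>p_1\sigma+3\sqrt\sigma$. So the test digits determine $Z$, which proves (1) of the lemma.

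*Leaf means.* A shape $\kappa$ *completes* a test if $\kappa_i\ge w_i+r$ for all $i$. The visible digits of incomplete tests are fair bits, independent of $Z$ and of the completed tests. Let $U_\kappa$ be the set of labels with no completed test, including $*$. By Bayes' formula, on $\{Z\in U_\kappa\}$ the cell $L$ of shape $\kappa$ containing $X$ satisfies
$$\langle V\rangle_L=1/\mathbb P(Z\in U_\kappa).\tag{9}$$

Let $\kappa\in\mathcal T_{j,a}$. Then $(j,a)\in U_\kappa$ by the definition of a test. Take the grid point $w$ with $\kappa_i-2\Delta<w_i\le\kappa_i-\Delta$ for all $i$. Every test at $w$ is completed. So if $(j',a')\in U_\kappa$, then $((j',a'),w)$ is not a test, and some $\kappa'\in\mathcal T_{j',a'}$ satisfies $\kappa'\ge w$.

It follows that $|\kappa'|>t_j-(2d+1)\Delta$, whence $j'\ge j$. It also follows that
$$-2\Delta<\kappa_1'-\kappa_1\le|\kappa'|-|\kappa|+2d\Delta\le6dJ\Delta<2^{-J}\sqrt\sigma,$$
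which leaves at most three values of $a'$ for each $j'$. Therefore
$$\mathbb P(Z\in U_\kappa)\le\frac{1+3\sum_{j'\ge j}2^{J-j'}}H\le\frac{7\cdot2^{-j}}J.$$
By (8) and (9), on $\{Z=(j,a)\}$ we have $A_sV(X)\ge c'J/7$ for $t_j-\Delta\le s\le t_j$. ∎

*Proof of Theorem 3.3.* Enlarging $\Phi$, assume $\Phi(t)\ge t\log\log(e^e+t)$. Choose integers $J_l\ge l$ such that, with $H_l=J_l2^{J_l}+1$,
$$\Phi(lH_l/J_l)/H_l\le2^{-l}.$$
This is possible because $\Phi(t)=o(t\log t)$. Apply Lemma 3.2 independently for each $l$, with $\sigma_l$ increasing so fast that the blocks of digits are disjoint. Fill the unused positions with independent fair bits. By independence of the blocks, each $A_sV_l$ is the same function as in the lemma.

Put $Y=\sup_l\,(l/J_l)V_l$. Almost surely only finitely many $V_l$ are non-zero, and $\mathbb E\Phi(Y)\le\Phi(0)+1$. Proposition 2.1 gives the first assertion.

Let $t_{l,j}$ be the depths of stage $l$, and put $n_{l,j}=\lfloor q^{t_{l,j}}\rfloor$. Let $F_{l,j}(x)$ be the forest at this sample size, computed with responses $V_l$. Lemma A.1(b), (4) and independence of the $\theta_b$ give
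$$\mathbb E|F_{l,j}(x)-A_{t_{l,j}}V_l(x)|^2\le CH_l^2\big((2/q)^{t_{l,j}}+1/B_{n_{l,j}}\big).\tag{10}$$
Take $\sigma_l$ so large that the sum over $j\le J_l$ is at most $2^{-l}$. Almost surely, all these errors are then at most one for large $l$.

Since $\sum_l1/H_l<\infty$, for almost every $x$ and all large $l$ there is $j=j(l,x)$ with $A_{t_{l,j}}V_l(x)\ge cJ_l$. At $n=n_{l,j(l,x)}$,
$$\mathrm{RF}_n(x,B_n)\ge(l/J_l)F_{l,j}(x)\ge cl-1 .\qquad∎$$

*Proof of Theorem 3.4.* Suppose $\liminf h_s/\sqrt s=0$. In the preceding proof we may also require $h_{\sigma_l}\le\Delta$ at stage $l$. By monotonicity, all depths used at $n_{l,j}$ then lie in $[t_{l,j}-\Delta,t_{l,j}]$. The lower bound of Lemma 3.2 and the estimate (10) hold for each of these depths. So the forest again diverges along a subsequence.

Conversely, suppose $h_s+1\ge c\sqrt{s+1}$ for all $s$. Apply Lemma A.2 with counting measure on dyadic rectangles, and with $\mathcal Q_t$ the partition of shape $(\lfloor tp_i\rfloor)_i$. A rectangle of shape $\kappa$, with $|\kappa|=r$, has weight
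$$\pi_s(L)=\frac{\mathbf 1\{s-h_s\le r\le s\}}{h_s+1}\,\mathbb P(\kappa(r)=\kappa)\le\frac{C\,\mathbb P(\kappa(r)=\kappa)}{\sqrt{r+1}}.$$
If it straddles $(y,t)$, then $\min_i\kappa_i/p_i<t<1+\max_i\kappa_i/p_i$. Chebyshev's inequality therefore gives
$$\Gamma(y)\le C\sup_t\sum_{r\ge0}\frac1{\sqrt{r+1}}\min\Big(1,\frac{r+1}{(t-r)^2}\Big)<\infty .$$

Put $f_M(x)=\mathbb E[(Y-M)_+\mid X=x]$. Given $x$, the forest computed from $(Y-M)_+$ has mean at most $\sup_s\mathcal A_sf_M(x)$. By Lemma A.2, this tends to zero a.e. as $M\to\infty$.

The forest computed from $Y\wedge M$ converges almost surely to $\mathbb E[Y\wedge M\mid X=x]$. Indeed, its sampling error is negligible by Lemma A.1(b) and (4), and its population version converges by martingale and bounded convergence. Letting $M\to\infty$ proves weak consistency. ∎

*Proof of Lemma 3.5.* Given the numbers $\kappa_i$ of cuts in each coordinate, the coordinates evolve independently. Consider one of them, with interval length $w$ and relative position $u$. Put $\ell=\log(1/\eta)$.

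If the first $v\ge1$ cuts all fall to the right of $y$, the right endpoint $b$ has density
$$\frac{(\log(1/b))^{v-1}}{(v-1)!}\le\frac{\ell^{v-1}}{(v-1)!},\qquad y<b<1.$$
The mirror case is the same. So the interval is not inner with probability at most $C2^{-\kappa_i}$, which gives the first claim.

The next cut has conditional density at most $1/\eta$, and $da\,db=w\,dw\,du$. Let $N-1$ be Poisson with mean $\ell$. On the event that the interval first becomes inner at cut $v+1$, the law of $(w,u)$ at that moment is at most
$$\eta^{-2}\,\mathbb P(N=v)\cdot2w\,dw\,du\quad\text{on }(0,1)^2.$$

If $u$ is uniform, a further cut multiplies $w$ by a factor with density $2z$ on $(0,1)$. The new relative position is uniform and independent of this factor. Minus twice the logarithm of the factor is standard exponential. Hence the density of $(\tau,u)$ is at most
$$C\,\mathbb E\prod_ig_{\gamma_i}(\tau_i/d),\qquad\gamma_i=\max(\kappa_i-N_i,1),$$
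where $g_\gamma$ is the Gamma$(\gamma)$ density and the $N_i$ are independent copies of $N$.

We have $g_\gamma\le C\gamma^{-1/2}$ and $e^{\delta z}g_\gamma(z)=(1-\delta)^{1-\gamma}g_\gamma((1-\delta)z)$. Taking $\delta=\pm1/(2\sqrt s)$ gives
$$g_\gamma(z)\le C\gamma^{-1/2}e^{-|z-\gamma|/(2\sqrt s)},\qquad1\le\gamma\le s.$$
Binomial and Poisson tail bounds give $\mathbb E\gamma_i^{-d}\le Cs^{-d}$ and $\mathbb E\exp(d|\gamma_i-s/d|/\sqrt s)\le C$. Hölder's inequality now yields (2). ∎

*Proof of Lemma 3.6.* Change variables to $(\tau,u)$; the Jacobian does not depend on $s$. For all $s$ with $j^2\le s<(j+1)^2$, the bound (2) is at most
$$Cj^{-d}\exp\Big(-\frac{c'}j\sum_i|\tau_i-j^2|\Big).$$
For these $s$, the condition in the indicator implies $|j^2-t|\le A(D_{j^2}+6j)$. Since $|j^2-t|\ge j|j-\sqrt t|$, the indicator is at most
$$\frac{A^2(D_{j^2}/j+7)^2}{(1+|j-\sqrt t|)^2}.$$
The product of the last two displays has integral at most $CA^2(1+|j-\sqrt t|)^{-2}$. Sum over $j$. ∎

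*Proof of Theorem 3.7.* Finitely many depths may be ignored throughout.

*Step 1: localisation.* A cut retains on average at most $3/4$ of the side being cut. For every $y$, each side of $L_s(y,\theta)$ thus has mean at most $(1-1/(4d))^s$.

If $x\in[2\eta,1-2\eta]^d$, observations outside $K$ enter only through leaves with a side of length at least $\eta$. By (3) and Lemma A.1(a), their contributions to the sample and population means are negligible for such $x$. As $\eta$ is arbitrary, we may assume that $Y=0$ when $X\notin K$. Non-inner leaves then make a negligible contribution, by Lemma 3.5.

*Step 2: population means and small responses.* Apply Lemma A.2 to the densities $\pi_s$. For $t\geq1$, let $\mathcal Q_t$ consist of the dyadic cubes of side $2^{-t}$, all translated by one uniform random vector in $[0,1]^d$. Write the distance from $y$ to the boundary of $Q_t(y)$ as $2^{-t}e^{-\zeta_t}$. Then $\mathbb P(\zeta_t>v)\le2de^{-v}$, so
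$$A=2d\big(1+\sup_t\zeta_t/\sqrt t\big)$$
has a second moment bounded uniformly in $y$.

If $L$ straddles $(y,t)$, some face of $L$ is at distance at least $2^{-t}e^{-\zeta_t}$ from $y$, and some face is at distance at most $2^{1-t}$. Put $t'=2dt\log2>t$. By (1), for every $s$,
$$-D_s-2d\le s-t'\le D_s+2d\zeta_t .$$
Hence $|s-t'|\le A(D_s+\sqrt s)$, and Lemma 3.6 gives $\Gamma\le CA^2$ on $K$. We can therefore fix a translation for which $\int m\Gamma\,d\mu<\infty$.

Bounded convergence handles $A_s(Y\wedge M)$, and Lemma A.2 handles the remainder as $M\to\infty$. Thus
$$A_sY(x)\to m(x)\quad\text{a.e.}\tag{11}$$

Summing over leaves gives $\mathbb P(\mu(L_s)<s^{-2}\lambda(L_s))\le s^{-2}$. Lemma 3.5 gives $\log\lambda(L_s)=-s/2+o(s)$ almost surely. Since $q>\sqrt e$, it follows that (6) applies. Combining it with (5), (11) and Fatou's lemma gives
$$\mathbb E_\theta\langle Y\mathbf 1_{\rm large}\rangle_{L_s}\to0\quad\text{and}\quad\mathbb E_\theta T_n'\to m(x)\quad\text{almost surely.}\tag{12}$$
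It remains to show that $T_n''$ and $\mathbb E_\theta T_n''$ tend to zero.

*Step 3: irregular leaves.* For $y\in L\cap K$, let $L^y=y+\exp(s^{-3})(L-y)$. Call $(L,y)$ *regular* at depth $s$ if $L$ is inner and
$$D_s\le s^{3/4},\qquad u\in[s^{-2},1-s^{-2}]^d,\qquad\mu(L^y)\le2\max(\mu(L),q^{-s}).$$
We claim that $(L_s(y,\theta),y)$ is irregular with probability at most $Cs^{-2}$. For all but the last condition, this is immediate from Lemma 3.5.

For the last condition, fix $u$ and a line in $\tau$-space with direction $(1,\dots,1)$. Along it, $\log\max(\mu(L),q^{-s})$ is monotone, with total variation at most $s\log q$. Passing to $L^y$ shifts every $\tau_i$ by $-2ds^{-3}$. The resulting increment has integral at most $Cs^{-2}$ along the line, so it exceeds $\log2$ on a set of length at most $Cs^{-2}$. Finally, (2) is at most $Cs^{-d/2}\exp(-c'\sum_i|\tau_i-\tau_1|/\sqrt s)$, which is constant on each line and has bounded integral over the set of lines.

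This proves the claim. By (3) and Lemma A.1(a), observations for which $(L_s,X_i)$ is irregular make a negligible contribution.

*Step 4: a family of rectangles that serves all trees.* Let $\mathcal R_s$ consist of the rectangles in $(0,1]^d$ whose $i$th side is a union of at most $3s^5$ consecutive dyadic intervals of length $2^{-l_i}$, where $0\le l_i\le2s$. Each point lies in at most $Cs^{11d}$ of them.

Suppose $(L,y)$ is regular and $L$ has side lengths $w_i$. Round its endpoints outwards to the dyadic mesh whose size lies in $(s^{-5}w_i/2,\,s^{-5}w_i]$. For large $s$, this gives $L^+\in\mathcal R_s$ with $L\subset L^+\subset L^y$.

Put $\beta=11d+3$. Call $R\in\mathcal R_s$:

- *thin* if $\mu(R)/\lambda(R)<s^{-\beta}\mu(Q)/\lambda(Q)$ for some axis-parallel cube $Q\supset R$;
- *contaminated* if some $i\le q^s$ has $X_i\in R$ and $Y_i>s^\beta k_s(R)$.

By Markov's inequality, the expected total $\mu$-mass of the contaminated rectangles is at most $s^{-\beta}\sum_R\mathbb E[Y\mathbf 1\{X\in R\}]\le Cs^{-3}\mathbb EY$.

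For thin rectangles we may assume that $Q$ has side at most one. At the cost of a factor $6^d$, replace $Q$ by the concentric triple $3Q'$ of a dyadic cube from one of $2s+1$ generations. The rectangles inside $3Q'$ have total volume at most $Cs^{11d}\lambda(3Q')$. Those which are thin because of $Q'$ therefore have total mass at most $Cs^{-3}\mu(3Q')$. Summing over $Q'$ gives $Cs^{-2}$.

By the Borel–Cantelli lemma, almost surely $x$ lies in no thin or contaminated rectangle for large $s$. This event does not involve $\theta$.

*Step 5: each remaining response matters near one depth only.* Let $(L,y)$ be regular with $L^+$ not thin. Taking $Q=[0,1]^d$ gives
$$\mu(L^+)\ge s^{-\beta}e^{-(s+s^{3/4})/2}\ge2e^{cs}q^{-s}$$
for large $s$. Regularity then forces
$$\mu(L^+)\le2\mu(L),\qquad k_s(L)\ge e^{cs}.\tag{13}$$

Let $\mathcal M_s$ be the deterministic set of triples $(L,y,v)$ such that $(L,y)$ is regular, $L^+$ is not thin, and
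$$s^{-4}k_s(L)<v\le2s^\beta k_s(L).$$
By Steps 3 and 4, we only need to control observations with $(L_s,X_i,Y_i)\in\mathcal M_s$. We claim that
$$\int_{L\ni y}\pi^*(L,y,v)\,dL\le C,\qquad\text{where }\ \pi^*(L,y,v)=\sup_s\pi_s(L)\mathbf 1_{\mathcal M_s}(L,y,v).\tag{14}$$

Let $\mathsf B(y,\rho)$ be the closed cube with centre $y$ and side $2\rho$. For real $s\ge0$, set
$$U_y(s)=\sup\{\rho^{-d}\mu(\mathsf B(y,\rho)):\rho\ge e^{-s/(2d)}\}.$$
This function is finite, at least one, and non-decreasing in $s$.

Let $(L,y,v)\in\mathcal M_s$. By (1), $\mu(L)\le e^{-(s-D_s)/2}U_y(s)$. For each $\rho\ge e^{-s/(2d)}$, the cube $\mathsf B(y,3e^{D_s/(2d)}\rho)$ contains both $L^+$ and $\mathsf B(y,\rho)$. Since $L^+$ is not thin, (1) and (13) give $\mu(L)\ge cs^{-\beta}e^{-s/2-D_s}U_y(s)$. Consequently,
$$|\log v-\phi_y(s)|\le D_s+C\log s,\qquad\phi_y(s)=s(\log q-\tfrac12)+\log U_y(s).$$

The function $\phi_y$ increases at rate at least $\log q-\frac12>0$. With $t=\inf\{s\ge0:\phi_y(s)\ge\log v\}$, we obtain $|s-t|\le C(D_s+\sqrt s)$. Since $t$ depends only on $(y,v)$, Lemma 3.6 proves (14).

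*Step 6: conclusion.* Put
$$\xi_s(y,v)=\frac v{k_s}\,\mathbf 1_{\mathcal M_s}(L_s,y,v),\qquad\bar\xi_s=\mathbb E_\theta\xi_s .$$
By (13) and Lemma A.1(c), up to negligible terms, the remaining contributions to the tree and to the forest are at most
$$2q\sum_{i\le q^s}\xi_s(X_i,Y_i)\qquad\text{and}\qquad2q\sum_{i\le q^s}\bar\xi_s(X_i,Y_i).\tag{15}$$
Given $(x,\theta)$, both are sums of iid non-negative terms. Their conditional means tend to zero by (6) and (12).

We use the elementary bound $\sum_sq^s\min(z^2q^{-2s},1)\le Cz$, valid for $z\ge0$. For the tree, take $z=v/\mu(L)$ and apply (14):
$$\sum_sq^s\,\mathbb E\min(\xi_s(y,v)^2,1)\le\int_{L\ni y}\pi^*(L,y,v)\,\mu(L)\,\frac{Cv}{\mu(L)}\,dL\le Cv .$$
For the forest, $\bar\xi_s(y,v)\le q^{-s}z(x)$, where
$$z(x)=v\int_{L\ni y}\pi^*(L,y,v)\frac{\mathbf 1\{x\in L\}}{\mu(L)}\,dL .$$
By (14), $\int z\,d\mu\le Cv$, so the same bound holds for $\bar\xi_s$.

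Since $\mathbb EY<\infty$, we conclude that $\sum_sq^s\,\mathbb E\min(\xi_s(X,Y)^2,1)<\infty$, and likewise for $\bar\xi_s$. By the Borel–Cantelli lemma, all summands in (15) are eventually at most one. After deleting summands larger than one, the sums have summable conditional variances. They therefore differ from their conditional means by $o(1)$ almost surely. Both expressions in (15) tend to zero, which proves strong consistency.

Finally, for almost every fixed $x$ we have $0\le T_n\to m(x)$ almost surely and $\mathbb ET_n\le A_{s_n}Y(x)\to m(x)$. Scheffé's lemma gives $\mathbb E|T_n-m(x)|\to0$. The triangle inequality extends this to every forest. ∎

## 5 Discussion and further work

Centered and uniform splitting are usually treated as interchangeable models of a random forest. For distribution-free pointwise consistency they differ. A centered leaf reveals its depth, so a distribution can mislead the forest at many nearby depths, each time at different points. A uniform leaf determines its depth only up to order $\sqrt s$, and Theorem 3.4 shows that this is exactly the uncertainty a centered forest lacks.

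Three questions are not settled here. The covariate distribution in Theorem 3.3 is singular, and we do not know whether a first moment suffices for fixed-depth centered forests when $X$ has a density. For uniform forests with a finite but growing number of trees, a first moment gives convergence in mean, while our almost sure result for them is Theorem 3.1. Finally, our trees are not resampled, and it would be of interest to extend Theorem 3.7 to the double bootstrap of [6].

## Appendix A: Additional results

### A.1 Sample means in a fixed leaf

**Lemma A.1.** *Let $L$ be a fixed set with $k=k_s(L)>0$, and let $Z\ge0$. With $C$ depending only on $q$:*

- *(a) $\mathbb E\max_{n\in I_s}\langle Z\rangle_{n,L}\le C\langle Z\rangle_L$.*
- *(b) $\mathbb E\max_{n\in I_s}|\langle Z\rangle_{n,L}-\langle Z\rangle_L|^2\le C\langle Z^2\rangle_L/k$.*
- *(c) $\max_{n\in I_s}\langle Z\rangle_{n,L}\le(2q/k)\sum_{i\le q^s}Z_i\mathbf 1\{X_i\in L\}+\Xi$, where $\Xi\geq0$ and $\mathbb E\Xi\le C\langle Z\rangle_L/k$.*

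*Proof.* Let $N'\le N''$ be the numbers of observations in $L$ at the first and last $n\in I_s$. The binomial variable $N'$ satisfies $\mathbb EN'\ge k/q$ and $\mathbb E[1/(1+N')]\le q/k$. The difference $N''-N'$ is independent of $N'$ and has mean at most $k$. Given which observations fall in $L$, their $Z$-values are iid with mean $\langle Z\rangle_L$.

The left side of (a) is at most $\langle Z\rangle_L\,\mathbb E[N''/\max(1,N')]\le(1+2q)\langle Z\rangle_L$.

For (b), apply Doob's $L^2$ inequality to the reverse martingale of running means. Including the case of an empty leaf, the conditional expectation is at most $9\langle Z^2\rangle_L/(1+N')$.

For (c), let $\Xi$ be the sum in the statement multiplied by $\mathbf 1\{N'<k/(2q)\}$. Chernoff's bound gives $\mathbb E\Xi\le2ke^{-k/(8q)}\langle Z\rangle_L$. ∎

### A.2 A maximal inequality

Let $\nu$ be a $\sigma$-finite measure on rectangles, and let $\pi_s\ge0$ satisfy $\int_{L\ni x}\pi_s\,d\nu\le1$ for every $x$. Put
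$$\mathcal A_sf(x)=\int_{L\ni x}\pi_s(L)\,\langle f(X)\rangle_L\,\nu(dL).$$
Let $(\mathcal Q_t)_{t\ge0}$ be nested countable Borel partitions, with $\mathcal Q_0$ trivial and cell diameters tending to zero. Let $Q_t(y)$ be the cell containing $y$. For $t\ge1$, say that $L\ni y$ *straddles* $(y,t)$ if $L\not\subset Q_t(y)$ and $Q_{t-1}(y)\not\subset L$. Define
$$\Gamma(y)=\sup_{t\ge1}\int_{L\text{ straddles }(y,t)}\sup_s\pi_s(L)\,\nu(dL).$$

**Lemma A.2.** *For every probability measure $\mu$, every $f\ge0$ and every $\alpha>0$,*
$$\alpha\,\mu\Big(\sup_s\mathcal A_sf>3\alpha\Big)\le\int f(1+\Gamma)\,d\mu .$$
*In particular, if $f_M\downarrow0$ a.e. and $\int f_1(1+\Gamma)\,d\mu<\infty$, then $\sup_s\mathcal A_sf_M\downarrow0$ a.e.*

*Proof.* We may assume $\alpha\ge\int f\,d\mu$. Let $t(y)$ be the first $t$ at which the $\mu$-mean of $f$ over $Q_t(y)$ exceeds $\alpha$, and put $\Omega=\{y:t(y)<\infty\}$. Then $\alpha\mu(\Omega)\le\int f\,d\mu$. By martingale convergence, $f\le\alpha$ a.e. outside $\Omega$.

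Let $x\notin\Omega$ and $L\ni x$. The integral of $f$ over $L\setminus\Omega$ is at most $\alpha\mu(L)$. So is its integral over those $y\in\Omega$ with $Q_{t(y)-1}(y)\subset L$, because the maximal such cells are disjoint and have mean at most $\alpha$. For every other $y\in L\cap\Omega$, the rectangle $L$ straddles $(y,t(y))$, since $x\notin Q_{t(y)}(y)$. Therefore
$$\sup_s\mathcal A_sf(x)\le2\alpha+\int_\Omega f(y)\int_{L\text{ straddles }(y,t(y))}\sup_s\pi_s(L)\,\frac{\mathbf 1\{x\in L\}}{\mu(L)}\,\nu(dL)\,\mu(dy).$$
The last term has $\mu$-integral at most $\int f\Gamma\,d\mu$. Markov's inequality completes the proof. ∎
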